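\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pf}{\noindent\emph{Proof}. }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Decentralized Mean-field Linear-quadratic Control with Multiplicative Gaussian Noise: Polynomial Time for Two Controllers, PSPACE-complete for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the computational complexity of a discrete-time, finite-horizon mean-field linear-quadratic problem with multiplicative Gaussian noise. The control is shared by several cooperating controllers, each of which observes only its own linear signals of the past noise. The data are rational and may vary with time, and the standard definiteness conditions make the problem strictly convex. For two controllers, a Riccati equation with one analytic parameter gives the optimal cost and actions in time polynomial in the input length and the number of digits. For three controllers, it is PSPACE-complete to decide whether control can remove almost all of the cost or almost none of it. This holds with a scalar state, scalar controls and noise of fixed dimension, provided exponentially small control weights are allowed. For polynomially conditioned, mean-square non-expansive systems with unrestricted noise dimension, estimating the cost for three or more controllers is BQP-complete. An asset-liability example is given.
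\end{abstract}

\section{Introduction}

In this paper, we ask how far the Riccati method for mean-field linear-quadratic (LQ) control extends when the control is divided among several decision makers with different information. For one fully informed controller the method is well developed. Yong \cite{Yong} solves the continuous-time problem by two Riccati equations. Elliott et al.\ \cite{ELN} treat discrete time through an operator LQ problem. Li et al.\ \cite{LTT} consider an asset and a liability driven by two correlated multiplicative noises, and reduce the operator problem to six matrix equations. In each case an optimization over random variables collapses to a short recursion, because it involves only one projection, the expectation.

Problems with several cooperating controllers go back to Radner \cite{Radner}. He shows that static quadratic teams with jointly Gaussian data are solved by linear equations of polynomial size. Ho and Chu \cite{HC} extend this to partially nested dynamic problems with additive noise. Witsenhausen \cite{Wit68} shows that linear strategies can fail when one controller can signal to another. Papadimitriou and Tsitsiklis \cite{PT} prove that a discrete version of his problem is NP-complete, and Bernstein et al.\ \cite{BGIZ} prove that decentralized Markov decision problems are NEXP-complete. These hardness results concern non-convex problems, and two controllers suffice for them.

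For multiplicative noise, Riccati solutions are known under special information patterns. Hu and Tang \cite{HT} study one deterministic and one fully informed controller. Qi et al.\ \cite{QXZ} study local and remote controllers. Shi et al.\ \cite{SWX} study a leader-follower game in which the players see overlapping sets of independent Brownian motions. In \cite{HT,SWX} the conditional expectations of the controllers commute.

Our problem comes from the two correlated noises of \cite{LTT}. Suppose that an asset desk sees one of them and a liability desk sees the other. The problem remains strictly convex, but in general the conditional expectations no longer commute. Expanding in products of the noises gives a linear system of exponential size in the horizon. The question is whether this system can still be collapsed. For Gaussian noise, linear signals of the noise and time-varying rational data, we obtain the following answers.

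\begin{itemize}
\item For two controllers it can. The optimal cost and each controller's optimal action are computable to $b$ binary digits in time polynomial in $b$ and the input length (Theorems \ref{thm-ric} and \ref{thm-poly}).
\item For three controllers it cannot, unless P $=$ PSPACE. Even a very coarse approximation of the cost is PSPACE-complete, with all dimensions fixed (Theorem \ref{thm-pspace}). These instances have exponentially small control weights.
\item Hardness does not disappear with polynomial conditioning. For the regular instances of Definition \ref{def-reg}, with unrestricted noise dimension, estimating the cost for three or more controllers is complete for quantum polynomial time (Theorem \ref{thm-bqp}).
\end{itemize}

Several ideas are borrowed. A pair of projections is described by one angle parameter (Halmos \cite{Halmos}), canonical correlations multiply over independent periods (Witsenhausen \cite{Wit75}), and iterated conditional expectations solve static two-person quadratic problems (Ba\c{s}ar \cite{Basar}). We treat a computation as an undirected graph, following Lewis and Papadimitriou \cite{LP}, and we use the Feynman--Kitaev clock \cite{KSV}. Inversion of general succinctly described matrices is known to be BQP-complete under polynomial conditioning (Harrow et al.\ \cite{HHL}) and PSPACE-complete under exponential conditioning (Fefferman and Lin \cite{FL}). What we add is that three Gaussian observers of independent periods already produce this full difficulty, while two never do.

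Section 2 states the problem, and Section 3 reduces it to finite dimensions. Sections 4 and 5 treat two and three controllers. Section 6 gives an example and Section 7 concludes. The longer proofs are in the Appendix.

\section{Problem Formulation}

Let $w_k=(w_k^1,\dots,w_k^d)^T$, $0\le k<N$, be independent standard Gaussian vectors, and put $w_k^0=1$. The system is
\begin{equation}\label{sys}
x_{k+1}=\sum_{\alpha=0}^d\big(A_{k,\alpha}x_k+\bar A_{k,\alpha}\E x_k+B_{k,\alpha}u_k+\bar B_{k,\alpha}\E u_k\big)w_k^\alpha,\qquad x_0=\zeta\in\R^n .
\end{equation}
The control $u_k=(u_k^1,\dots,u_k^K)$ is shared by $K$ controllers, with $u_k^i\in\R^{m_i}$. At the end of period $k$, controller $i$ observes the signal $\eta_k^i=O_k^iw_k$. All matrices are deterministic. Set
\[
\cF_k=\sigma(w_0,\dots,w_{k-1}),\qquad \cF_k^i=\sigma(\eta_0^i,\dots,\eta_{k-1}^i).
\]
The admissible set $\mathcal U_{ad}$ consists of all square-integrable controls such that $u_k^i$ is $\cF_k^i$-measurable. The cost functional is
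\begin{equation}\label{cost}
J(u)=\sum_{k=0}^N\Big(\E[x_k^TQ_kx_k]+(\E x_k)^T\bar Q_k\E x_k\Big)+\sum_{k=0}^{N-1}\Big(\E[u_k^TR_ku_k]+(\E u_k)^T\bar R_k\E u_k\Big).
\end{equation}
Throughout, the weights are symmetric and satisfy
\begin{equation}\label{cond}
Q_k,\ Q_k+\bar Q_k\ge0,\qquad R_k,\ R_k+\bar R_k>0 .
\end{equation}

\noindent\textbf{Problem (D-MF-LQ)}. \emph{Find $J^*=\inf_{u\in\mathcal U_{ad}}J(u)$ and a control $u^o$ attaining it.}
\medskip

The model of \cite{LTT}, with Gaussian noise and deterministic initial values, is the case $K=1$, $O_k^1=I$, after the asset and the liability are stacked into one state.

In complexity statements all data are rational and are listed for every period. Their total binary length is denoted by $L$. PSPACE is the class of problems solvable in polynomial space. BQP is the class of promise problems solvable by a quantum computer in polynomial time with bounded error.

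\begin{definition}\label{def-reg}
Let $\kappa\ge1$. An instance is said to be $\kappa$-regular if $\zeta$, $B_{k,\alpha}$, $\bar B_{k,\alpha}$ and all weights have norm at most $\kappa$, and for every $k$
\[
R_k,\ R_k+\bar R_k\ge\kappa^{-1}I,\qquad \sum_\alpha A_{k,\alpha}^TA_{k,\alpha}\le I,\qquad \sum_\alpha(A_{k,\alpha}+\bar A_{k,\alpha})^T(A_{k,\alpha}+\bar A_{k,\alpha})\le I .
\]
\end{definition}

\section{Preliminaries}

Write $\E^i=\E[\,\cdot\,|\cF_N^i]$. On $\cF_k$-measurable variables this equals $\E[\,\cdot\,|\cF_k^i]$. If $z$ is $\cF_k$-measurable and $M$ is a function of $w_k$, independence gives
\begin{equation}\label{prod}
\E^i(Mz)=(\E^iM)(\E^iz).
\end{equation}
Let $\cZ_k$ be the span of the orthonormal monomials $w_0^{\alpha_0}\cdots w_{k-1}^{\alpha_{k-1}}$, where $0\le\alpha_t\le d$. We identify it with $(\R^{d+1})^{\otimes k}$ and call its elements \emph{multi-affine}. Let $\pi_k^i$ be the direct sum of the number $1$ and the orthogonal projection onto the row space of $O_k^i$. Then $\E^i=\pi_0^i\otimes\cdots\otimes\pi_{k-1}^i$ on $\cZ_k$.

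Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$. For multi-affine controls, (\ref{sys}) reads $x_{k+1}=\mathcal A_kx_k+\mathcal B_ku_k$ in $\R^n\otimes\cZ_N$. The operator $\mathcal A_k$ acts on $\R^n$ and on the tensor factor $k$. It equals $\sum_\alpha(A_{k,\alpha}+\bar A_{k,\alpha})\otimes e_\alpha e_0^T$ on monomials with $\alpha_0=\dots=\alpha_{k-1}=0$, and $\sum_\alpha A_{k,\alpha}\otimes e_\alpha e_0^T$ on the others. The operator $\mathcal B_k$ is defined in the same way. Put
\[
g_k=\mathcal A_{k-1}\cdots\mathcal A_0(\zeta\otimes e_0^{\otimes N}),\qquad \mathcal L_ku=\sum_{t<k}\mathcal A_{k-1}\cdots\mathcal A_{t+1}\mathcal B_tu_t .
\]
With $\E=(e_0e_0^T)^{\otimes N}$, let $\mathcal Q_k=Q_k\otimes I+\bar Q_k\otimes\E$ and $\mathcal R=\bigoplus_k(R_k\otimes I+\bar R_k\otimes\E)$. Then $J(u)=J(0)+2\beta^Tu+u^T\mathcal Hu$, where
\[
J(0)=\sum_kg_k^T\mathcal Q_kg_k,\qquad \beta=\sum_k\mathcal L_k^T\mathcal Q_kg_k,\qquad \mathcal H=\mathcal R+\sum_k\mathcal L_k^T\mathcal Q_k\mathcal L_k .
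\]
Admissibility means $\Pi u=u$, where $\Pi$ acts on $u_k^i$ as $\pi_0^i\otimes\cdots\otimes\pi_{k-1}^i\otimes(e_0e_0^T)^{\otimes(N-k)}$.

\begin{proposition}\label{prop}
Problem (D-MF-LQ) has a unique optimal control. It is multi-affine, and
\begin{equation}\label{big}
J^*=J(0)-\beta^T\Pi\,(\Pi\mathcal H\Pi+I-\Pi)^{-1}\,\Pi\beta .
\end{equation}
\end{proposition}

\pf By (\ref{cond}), $J$ is continuous and uniformly convex on the Hilbert space $\mathcal U_{ad}$, so it has a unique minimizer. The orthogonal projection $\mathcal P$ onto $\cZ_N$ is the tensor product of the one-period projections onto affine functions. It commutes with $\E$ and with every $\E[\,\cdot\,|\cF_k^i]$. Also $\mathcal P(zw_k^\alpha)=(\mathcal Pz)w_k^\alpha$ for $\cF_k$-measurable $z$. Hence, if $u$ is admissible with state $x$, then $\mathcal Pu$ is admissible with state $\mathcal Px$. The means are unchanged and $Q_k,R_k\ge0$, so $J(\mathcal Pu)\le J(u)$. Minimizing over the range of $\Pi$ gives (\ref{big}). \epf

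From now on all controls are multi-affine.

\section{Two Controllers: Optimal Control via Riccati Equations}

In this section $K=2$, and controller indices are read modulo $2$. We first encode iterated conditional expectations by power series. We then derive the Riccati equations and show that they can be solved in polynomial time.

\subsection{Iterated Conditional Expectations}

Put $\E^{i,\ell}=\E^i\E^{i+1}\cdots\E^{i+\ell}$ for $\ell\ge0$. A \emph{pair} is $v=(v^1,v^2)$ with $v^i=\E^iv^i$, and $\langle v,v'\rangle=\sum_i\E[(v^i)^Tv'^i]$. Every control $u_k$ is a pair. Every random vector $x$ gives the pair $\hat x=(\E^1x,\E^2x)$.

A \emph{graded function} is a series $f(\lambda)=\sum_{\ell\ge0}f_\ell\lambda^\ell$ with radius of convergence greater than $1$, whose coefficients are real $2\times2$ block matrices with $f_\ell^{ij}=0$ unless $j\equiv i+\ell$. Sums, products and transposes of graded functions are graded. So is an inverse that exists on the closed unit disc. A graded function acts on pairs by
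\[
(f\star v)^i=\sum_{\ell\ge0}f_\ell^{i,i+\ell}\,\E^{i,\ell}v^{i+\ell}.
\]
We have $\E^{i,\ell}\E^{i+\ell,\ell'}=\E^{i,\ell+\ell'}$, and the adjoint of $\E^{i,\ell}$ is $\E^{i+\ell,\ell}$. Therefore
\begin{equation}\label{hom}
(fg)\star v=f\star(g\star v),\qquad \langle v',f\star v\rangle=\langle f^T\star v',v\rangle .
\end{equation}
For a random matrix $M=\sum_\alpha M_\alpha w_k^\alpha$, define
\[
(f\diamond M)^{ij}(\lambda)=\sum_\ell\lambda^\ell f_\ell^{ij}\,\E^{i,\ell}M,\qquad [M,f]^{ij}=\E\big[M^T(f\diamond M)^{ij}\big].
\]
For $\cF_k$-measurable $z$, (\ref{prod}) and independence give
\begin{equation}\label{step}
f\star\widehat{Mz}=(f\diamond M)\star\hat z,\qquad \langle\widehat{Mz},f\star\widehat{Mz}\rangle=\langle\hat z,[M,f]\star\hat z\rangle .
\end{equation}
In the first identity, the random coefficients of $f\diamond M$ stand outside the conditional expectations.

These operations need only a few values of $f$. Consider the symmetric contraction
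\[
\Xi_k=\begin{pmatrix}0&\pi_k^1\pi_k^2\\ \pi_k^2\pi_k^1&0\end{pmatrix}.
\]
For each eigenvalue $\mu$, let $P_\mu$ be $\diag(\pi_k^1,\pi_k^2)$ times the corresponding spectral projection. Then $\pi_k^i\pi_k^{i+1}\cdots\pi_k^{i+\ell}=\sum_\mu\mu^\ell P_\mu^{i,i+\ell}$, and so
\begin{equation}\label{eval}
(f\diamond M)^{ij}(\lambda)=\sum_\mu\sum_{\alpha,\alpha'}(P_\mu^{ij})_{\alpha\alpha'}\,w_k^\alpha\,f^{ij}(\mu\lambda)\,M_{\alpha'} .
\end{equation}
Since $P_\mu^{ij}=\pi_k^iP_\mu^{ij}$, the vector $(w_k^\alpha)_\alpha$ may be replaced here by its image under $\pi_k^i$. That image is an affine function of $\eta_k^i$.

\subsection{Riccati Equations}

Write $z_k=(x_k,u_k^1,u_k^2)=\iota_0x_k+\iota_1u_k^1+\iota_2u_k^2$, where $\iota_0,\iota_1,\iota_2$ are the inclusion matrices. Let
\[
M_k=\sum_{\alpha=0}^d(A_{k,\alpha},B_{k,\alpha})w_k^\alpha,\qquad M_k^+=M_k+\sum_{\alpha=0}^d(\bar A_{k,\alpha},\bar B_{k,\alpha})w_k^\alpha,\qquad \check M_k=M_k^+-\E M_k^+,
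\]
\[
X=\begin{pmatrix}\iota_0&0\\0&\iota_0\end{pmatrix},\qquad U(\lambda)=\begin{pmatrix}\iota_1&\lambda\iota_2\\ \lambda\iota_1&\iota_2\end{pmatrix}.
\]
Starting from $S_N=Q_N$ and $F_N=0$, and writing $\Sigma^{ij}=\iota_i^T\Sigma\iota_j$, introduce
\begin{equation}\label{ric}
\left\{\begin{aligned}
\Sigma_k&=\diag(Q_k,R_k)+\E[M_k^TS_{k+1}M_k],\qquad G_k=[M_k,F_{k+1}],\\
W_k&=\begin{pmatrix}\Sigma_k^{11}&\lambda\Sigma_k^{12}\\ \lambda\Sigma_k^{21}&\Sigma_k^{22}\end{pmatrix}-U^TG_kU,\qquad H_k=\diag(\Sigma_k^{01},\Sigma_k^{02})-X^TG_kU,\\
S_k&=\Sigma_k^{00},\qquad F_k=X^TG_kX+H_kW_k^{-1}H_k^T .
\end{aligned}\right.
\end{equation}
For the means, start from $T_N=Q_N+\bar Q_N$ and introduce
\begin{equation}\label{ricmean}
\left\{\begin{aligned}
\begin{pmatrix}\bar Y_k&\bar H_k\\ \bar H_k^T&\bar W_k\end{pmatrix}
&=\diag(Q_k+\bar Q_k,R_k+\bar R_k)+(\E M_k^+)^TT_{k+1}\E M_k^+\\
&\qquad+\E[\check M_k^TS_{k+1}\check M_k]-\sum_{i,j}[\check M_k,F_{k+1}]^{ij}(1),\\
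T_k&=\bar Y_k-\bar H_k\bar W_k^{-1}\bar H_k^T .
\end{aligned}\right.
\end{equation}
A tilde will denote a centred variable, so that $\tilde x=x-\E x$.

\begin{theorem}\label{thm-ric}
Let $K=2$ and assume (\ref{cond}). Then (\ref{ric}) and (\ref{ricmean}) are well defined, $J^*=\zeta^TT_0\zeta$, and the optimal control is given by
\begin{equation}\label{fb}
\E u_k^o=-\bar W_k^{-1}\bar H_k^T\,\E x_k,\qquad \tilde u_k^o=-(W_k^{-1}H_k^T)\star\hat{\tilde x}_k .
\end{equation}
For rational data there is $\Gamma=2^{\poly(L)}$ such that $F_k,G_k,H_k,W_k,W_k^{-1}$ are analytic and bounded by $\Gamma$ for $|\lambda|\le1+1/\Gamma$. The constant matrices in (\ref{ric}) and (\ref{ricmean}), including $\bar W_k^{-1}$, are also bounded by $\Gamma$.
\end{theorem}

\pf See the Appendix.
\medskip

\noindent\textbf{Remark 4.1} Suppose that each controller sees one scalar noise, and that the two noises have correlation $\rho$ as in \cite{LTT}. Then (\ref{ric}) expresses $F_k(\lambda)$ through $F_{k+1}(\lambda)$ and $F_{k+1}(\rho\lambda)$.

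\subsection{Computation in Polynomial Time}

Unrolling (\ref{ric}) calls for all products of eigenvalues of $\Xi_0,\Xi_1,\dots$, and there may be exponentially many. The analytic bound of Theorem \ref{thm-ric} lets us replace them by polynomially many interpolation nodes.

\begin{theorem}\label{thm-poly}
Let $K=2$, with rational data satisfying (\ref{cond}). Then $J^*$ can be computed within $2^{-b}$ in deterministic time $\poly(L,b)$. Given rational values of its own signals $\eta_0^i,\dots,\eta_{k-1}^i$, controller $i$ can compute its optimal action at time $k$ within $2^{-b}$, in time polynomial in $L$, $b$ and the length of those values.
\end{theorem}

\pf See the Appendix.

\section{Three Controllers: Completeness for PSPACE and BQP}

We first show that three controllers can simulate a class of least-squares problems on tensor products. We then encode computations in that class.

\subsection{Star Problems}

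A \emph{star problem of order $D$} has sites $k=0,\dots,q-1$. Site $k$ carries coordinate spaces $\cX_k,\cY_k$ and rational matrices $C_{k,1},\dots,C_{k,D}:\cX_k\to\cY_k$. These matrices act on the factor $k$ of $\cX=\cX_0\otimes\cdots\otimes\cX_{q-1}$. The target is a product $y=y_0\otimes\cdots\otimes y_{q-1}$ of standard basis vectors, with $y_0\in\cY_0$ and $y_k\in\cX_k$ for $k\ge1$. The objective is
\[
\cE(\psi)=\Big\|\sum_jC_{0,j}\psi_j-y\Big\|^2+\sum_{k\ge1}\Big\|\sum_jC_{k,j}\psi_j\Big\|^2,\qquad \psi=(\psi_1,\dots,\psi_D)\in\cX^D .
\]
We call the components of $\sum_jC_{k,j}\psi_j$ the \emph{rows} of site $k$. A \emph{bound} for the problem is an integer $\Lambda\ge1$ with $\|(C_{k,1},\dots,C_{k,D})\|\le\Lambda$ for all $k$.

Given a star problem of order $2$ and a number $\delta>0$, we build a control problem with horizon $N=q+1$. For $k<q$, write $w_k=(w_k',w_k'')\in\cX_k\oplus\cY_k$, adding unused coordinates to reach a common dimension $d$. The signals are
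\begin{equation}\label{sig}
\eta_k^1=w_k'+\delta C_{k,1}^Tw_k'',\qquad \eta_k^2=w_k'+\delta C_{k,2}^Tw_k'',\qquad \eta_k^3=w_k' .
\end{equation}
The state and the three controls are scalar, and
\begin{equation}\label{hard}
\left\{\begin{aligned}
&x_0=1,\qquad x_{k+1}=(y_k^Tw_k)\,x_k\quad(k<q),\qquad x_{q+1}=x_q-u_q^1-u_q^2-u_q^3,\\
&J(u)=\E x_{q+1}^2+\delta^4\sum_k\E|u_k|^2 .
\end{aligned}\right.
\end{equation}
There are no mean-field terms, and $J(0)=1$.

\begin{lemma}\label{lem-three}
If $q\delta^2\Lambda^2\le1$, then for every $\psi\in\cX^2$
\[
\inf\cE\ \le\ J^*\ \le\ \cE(\psi)+7q^2\Lambda^4\delta^2\|\psi\|^2 .
\]
\end{lemma}

\pf Identify the multilinear forms in $w_0,\dots,w_{q-1}$ isometrically with $\bigotimes_k(\cX_k\oplus\cY_k)$. Then $x_q$ is the vector $y$. The multilinear forms available to controller $i$ make up the range of $E_i=\bigotimes_k(O_k^i)^T$. The multilinear part of an admissible $u_q^i$ is therefore $\delta^{-1}E_i\psi_i$ for some $\psi_i\in\cX$.

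Split $\delta^{-1}\sum_iE_i\psi_i-y$ orthogonally according to the set $I$ of factors lying in $\cY_k$. The component with $I=\emptyset$ is $\delta^{-1}(\psi_1+\psi_2+\psi_3)$. The components with $|I|=1$ have total squared norm $\cE(\psi_1,\psi_2)$. This proves the lower bound.

For the upper bound, take $\psi_3=-\psi_1-\psi_2$, $u_q^i=\delta^{-1}E_i\psi_i$, and $u_k=0$ for $k<q$. The components with $|I|\ge2$ contribute at most
\[
2\delta^{-2}\|\psi\|^2\sum_{j\ge2}\binom qj(\delta\Lambda)^{2j}\le2q^2\Lambda^4\delta^2\|\psi\|^2 .
\]
Also $\|E_3\|=1$, and $\|E_i\|^2\le(1+\delta^2\Lambda^2)^q\le3$ for $i=1,2$. Hence the control cost is at most $5\delta^2\|\psi\|^2$. \epf

The next lemma shows that order $2$ can simulate every order at polynomial cost.

\begin{lemma}\label{lem-token}
Let $\cE$ be a star problem of order $D$ with bound $\Lambda$, and let $\epsilon\in(0,1]$ be rational. One can construct in polynomial time a star problem $\cE'$ of order $2$, with $q$ sites and bound $\Lambda'=\poly(q,D,\Lambda,1/\epsilon)$, such that:

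(i) $\inf\cE'\ge(1-\epsilon)\inf\cE$;

(ii) for every $\Psi\in\cX^D$ there is $\psi$ with $\cE'(\psi)\le\cE(\Psi)+\epsilon\|\Psi\|^2$ and $\|\psi\|\le\Lambda'\|\Psi\|$.
\end{lemma}

\pf See the Appendix.

\subsection{Completeness Theorems}

\begin{theorem}\label{thm-pspace}
(i) For any number of controllers, $J^*$ can be computed within $2^{-b}$ in space $\poly(L,b)$.

(ii) There is an absolute constant $d$ with the following property. Consider instances with three controllers, noise dimension $d$, $n=m_1=m_2=m_3=1$, no mean-field terms and $J(0)=1$. It is PSPACE-complete to distinguish
\[
J^*\le2^{-N}\qquad\text{from}\qquad J^*\ge1-2^{-N}.
\]
\end{theorem}

\pf See the Appendix.

\begin{theorem}\label{thm-bqp}
(i) For $\kappa$-regular instances with any number of controllers, a bounded-error quantum algorithm computes $J^*$ within $\epsilon$ in time $\poly(L,\kappa,1/\epsilon)$.

(ii) For $\kappa$-regular instances with $\kappa$ given in unary, it is BQP-complete to distinguish $J^*\le1/3$ from $J^*\ge2/3$. This remains true with three controllers, $n=m_1=m_2=m_3=1$, no mean-field terms and $J(0)=1$. Here the noise dimension is part of the input.
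\end{theorem}

\pf See the Appendix.

\section{An Example}

We illustrate the parameter $\lambda$ on an asset-liability problem with two desks.

\subsection{Example Setting}

Let $\eta_k^1,\eta_k^2$ be standard normal variables with correlation $\rho$. An asset and a liability start at $1$ and follow
\[
x_{k+1}^a=(a+c\,\eta_k^1)x_k^a,\qquad x_{k+1}^l=(f+g\,\eta_k^2)x_k^l,\qquad k<q .
\]
Desk $i$ sees only $\eta^i$. At time $q$ each desk makes a contribution $u^i$. For some $r>0$, the cost is
\[
\E(x_q^a+u^1+u^2-x_q^l)^2+r\,\E\big[(u^1)^2+(u^2)^2\big].
\]
Here $W_q(\lambda)$ has diagonal entries $1+r$ and off-diagonal entries $\lambda$.

By Proposition \ref{prop}, $u^i$ is a linear combination of the products $\eta_I^i=\prod_{k\in I}\eta_k^i$. Different sets $I$ give orthogonal products. If $|I|=j$, then $\eta_I^1$ and $\eta_I^2$ have correlation $\lambda=\rho^j$. Their coefficients in $x_q^a$ and $x_q^l$ are $a_j=a^{q-j}c^j$ and $f_j=f^{q-j}g^j$. Each $I$ thus gives a two-variable problem with quadratic part $W_q(\rho^j)$. Diagonalizing it yields
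\[
J^*=\frac r2\sum_{j=0}^q\binom qj\left[\frac{(1+\rho^j)(a_j-f_j)^2}{1+r+\rho^j}+\frac{(1-\rho^j)(a_j+f_j)^2}{1+r-\rho^j}\right].
\]
If the desks pool their information, the optimal cost is $\frac r{r+2}\E(x_q^a-x_q^l)^2$.

\subsection{Numerical Results}

Take $q=3$, $a=f=1$, $c=g=0.5$ and $r=1$. The two optimal costs are as follows.
\[
\begin{array}{l|ccc}
\rho&0&0.5&0.9\\ \hline
\text{separate information}&0.9531&0.6753&0.2029\\
\text{pooled information}&0.6354&0.3529&0.0766
\end{array}
\]
Across these values, higher correlation lowers both costs but raises their ratio.

\section{Conclusion}

For convex mean-field LQ control with multiplicative Gaussian noise and private linear signals of the noise, the boundary of efficient solvability lies between two and three controllers, unless P $=$ PSPACE. With two, the operator problem reduces to a Riccati equation in one analytic parameter. With three, it can encode any polynomial-space computation, and under polynomial conditioning any polynomial-time quantum computation. Our hard instances use time-varying and strongly correlated signals. We have not classified the case of time-invariant signals of fixed dimension, nor models in which the controllers observe the controlled state.

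\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm-ric}.}

Let $r>0$ be the least eigenvalue of all $R_k$ and $R_k+\bar R_k$. In Steps 1 and 2 the barred coefficients in (\ref{sys}) and (\ref{cost}) are set to zero.

\emph{Step 1: the value of a random state.} Let $\mathcal V^i$ be the finite-dimensional space of admissible $(u_k^i,\dots,u_{N-1}^i)$ that depend only on $w_k,w_{k+1},\dots$. For a deterministic state $x$ at time $k$ and $u^i\in\mathcal V^i$, the remaining cost has the form
\[
x^TS_kx+2\sum_i(b^ix)^Tu^i+\sum_{i,j}(u^i)^T\Theta^{ij}u^j,\qquad \Theta=(\Theta^{ij})\ge rI .
\]
The first matrix is $S_k$ because the recursion for $S_k$ is that of the uncontrolled cost. Put
\[
b=\diag(b^1,b^2),\qquad \Theta(\lambda)=\begin{pmatrix}\Theta^{11}&\lambda\Theta^{12}\\ \lambda\Theta^{21}&\Theta^{22}\end{pmatrix}.
\]
The matrix $\Theta(-1)$ is orthogonally similar to $\Theta(1)$. By convexity, $\Theta(\lambda)\ge rI$ on $[-1,1]$. For complex $\lambda$, the Hermitian part of $\Theta(\lambda)$ is $\Theta(\operatorname{Re}\lambda)$. It is at least $(r/2)I$ on the disc
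\begin{equation}\label{disc}
|\lambda|\le1+\frac r{2\|\Theta(1)\|}.
\end{equation}
On this disc, $\Theta(\lambda)$ and all its principal submatrices have inverses of norm at most $2/r$. We \emph{define} the graded function $F_k=b^T\Theta(\lambda)^{-1}b$. Step 2 will show that it satisfies (\ref{ric}).

Now let $x$ have entries in $\cZ_k$. A general admissible continuation is a pair $u$ in which $u^i$ is an $\cF_k^i$-measurable element of $\mathcal V^i$. Conditioning on $\cF_k$ shows that its cost is
\begin{equation}\label{form}
\E[x^TS_kx]+2\langle b\hat x,u\rangle+\langle u,\Theta\star u\rangle .
\end{equation}
The last term is at least $r\langle u,u\rangle$. By (\ref{hom}), the minimum of (\ref{form}) is
\begin{equation}\label{val}
V_k(x)=\E[x^TS_kx]-\langle\hat x,F_k\star\hat x\rangle\ge0 .
\end{equation}

\emph{Step 2: the recursion.} Fix $u_k$ and minimize (\ref{form}) over the later controls. Block elimination and (\ref{hom}) give
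\begin{equation}\label{partial}
\E[x^TS_kx]-\langle\hat x,Y'\star\hat x\rangle+2\langle\hat x,H'\star u_k\rangle+\langle u_k,W'\star u_k\rangle ,
\end{equation}
where $Y',H',W'$ are graded and $Y',W'$ are symmetric. Here $W'$ is a Schur complement of $\Theta(\lambda)$. Hence $(W')^{-1}$ is a corner block of $\Theta(\lambda)^{-1}$, the operator $W'\star$ is positive definite, and $F_k=Y'+H'(W')^{-1}H'^T$.

By (\ref{val}) at time $k+1$ and by (\ref{step}), the same minimum equals
\[
\E[z^T\Sigma_kz]-\langle\hat z,G_k\star\hat z\rangle,\qquad z=(x,u_k).
\]
Since $\hat z=X\hat x+U\star u_k$, this is (\ref{partial}) with $(X^TG_kX,H_k,W_k)$ in place of $(Y',H',W')$.

Both triples depend only on the data of periods $k,k+1,\dots$, and the two expressions agree whatever precedes period $k$. So let the past be a single period in which the controllers see standard normal variables $a^1,a^2$ with correlation $\lambda\in(-1,1)$. On pairs $(c^1a^1,c^2a^2)$, the operator $f\star$ multiplies the vector $(c^1,c^2)$ by $f(\lambda)$. Both $u_k$ and $\hat x$ can be arbitrary pairs of this kind, the latter because $|\lambda|<1$. The two triples therefore agree on $(-1,1)$, and hence as power series. This proves (\ref{ric}).

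\emph{Step 3: the mean-field terms.} For the full system,
\[
\E x_{k+1}=(\E M_k^+)\E z_k,\qquad \tilde x_{k+1}=M_k\tilde z_k+\check M_k\E z_k .
\]
The variables $\tilde z_k$ and $\E^{i,\ell}\tilde z_k$ are centred and independent of $w_k$. By (\ref{prod}), the cross terms in $V_{k+1}(\tilde x_{k+1})$ vanish, so
\[
V_{k+1}(\tilde x_{k+1})=V_{k+1}(M_k\tilde z_k)+V_{k+1}(\check M_k\E z_k).
\]
The last term is a nonnegative quadratic form in $\E z_k$. Its matrix is the second line of (\ref{ricmean}). By backward induction, $\bar W_k\ge rI$ and $0\le T_k\le\bar Y_k$.

Put $\mathcal J_k=V_k(\tilde x_k)+(\E x_k)^TT_k\E x_k$. By Step 2 and completion of the square, the cost of stage $k$ plus $\mathcal J_{k+1}-\mathcal J_k$ equals
\[
\langle v_k,W_k\star v_k\rangle+\bar v_k^T\bar W_k\bar v_k,
\]
where $v_k=\tilde u_k+(W_k^{-1}H_k^T)\star\hat{\tilde x}_k$ and $\bar v_k=\E u_k+\bar W_k^{-1}\bar H_k^T\E x_k$. Also $\mathcal J_N$ is the terminal cost and $\mathcal J_0=\zeta^TT_0\zeta$. The second formula in (\ref{fb}) defines a centred pair, so (\ref{fb}) is an admissible control with $v_k=0$ and $\bar v_k=0$. Summing over $k$ proves that it is optimal.

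\emph{Step 4: the bounds.} For rational data, $r\ge2^{-\poly(L)}$. One period multiplies $L^2$ norms by at most $2^{\poly(L)}$, so $S_k$, $b$ and $\Theta(1)$ have norm at most $2^{\poly(L)}$. The bounds on $F_k$ and $W_k^{-1}$ now follow from (\ref{disc}). Those on $G_k,H_k,W_k$ follow from (\ref{eval}). The remaining bounds follow from $0\le T_k\le\bar Y_k$ and $\bar W_k\ge rI$. \epf

\subsection*{Proof of Theorem \ref{thm-poly}.}

\emph{Representation of functions.} Enlarge $\Gamma$ so that it also bounds the data and the dimensions, and let $j_0=\lceil\log_2\Gamma\rceil$. Cover $[0,1]$ by the intervals $[1-2^{-j},1-2^{-j-1}]$, $0\le j<j_0$, and $[1-2^{-j_0},1]$. Cover $[-1,0]$ by their reflections.

If one of these intervals has half-length $h$, the disc of radius $3h$ about its midpoint lies in $|\lambda|\le1+1/\Gamma$. By Cauchy's estimate, a function analytic and bounded by $\Gamma$ there is within $\Gamma3^{-p}$ of a polynomial of degree $p$ on the interval. We store such a function by its values at $p+1$ Chebyshev nodes in each interval. The Lebesgue constant of these nodes is at most $1+\frac2\pi\ln(p+1)\le p+1$ \cite{Tref}. Hence, if the stored values have error at most $e$, interpolation has error at most $(p+2)(e+\Gamma3^{-p})$ throughout $[-1,1]$.

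\emph{The cost.} The matrices $\pi_k^i$ and $\Xi_k$ are rational and computable in polynomial time. Distinct eigenvalues of $\Xi_k$ are at least $2^{-\poly(L)}$ apart, and each can be computed to $p$ digits in time $\poly(L,p)$ \cite{BPR}. So can the spectral projections $\prod_{\mu'\ne\mu}(\Xi_k-\mu'I)/(\mu-\mu')$.

Run (\ref{ric}) at every node, together with (\ref{ricmean}). By (\ref{eval}), a node $\lambda$ needs the values $F_{k+1}(\mu\lambda)$ for at most $2d+2$ numbers $\mu\in[-1,1]$. We obtain them by interpolation. The remaining operations are matrix sums, products, and the inversion of $W_k(\lambda)$ and $\bar W_k$. All exact operands and both inverses are bounded by $\Gamma$.

Let $e_k$ be the largest error in $T_k$ and in the stored values at time $k$. With $\poly(L,p)$ working digits, there is an absolute constant $a$ such that
\[
e_k\le\Gamma^a(p+2)(e_{k+1}+3^{-p})
\]
whenever the right side is at most $1$. Thus, for large $p$, every $e_k$ is at most $(2\Gamma^a(p+2))^N3^{-p}$. Some $p=\poly(L,b)$ makes this small enough to give $\zeta^TT_0\zeta$ within $2^{-b}$. The number of nodes is polynomial, and so is the running time.

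\emph{The actions.} The optimal means $\E z_t$ follow from (\ref{fb}) by a forward matrix recursion. Along the optimal trajectory, $\hat{\tilde z}_t=Z_t\star\hat{\tilde x}_t$ with $Z_t=X-UW_t^{-1}H_t^T$. For the observed signals, define
\[
f^{(k)}=-W_k^{-1}H_k^T,\qquad f^{(t)}=(f^{(t+1)}\diamond M_t)Z_t\quad(t<k).
\]
The first identity in (\ref{step}) is an identity between polynomials in the noise, valid for every graded $f$. We may therefore apply it repeatedly at the observed values. Since $\tilde x_0=0$, this gives
\[
(\tilde u_k^o)^i=\sum_{t<k}\sum_j(f^{(t+1)}\diamond\check M_t)^{ij}(1)\,\E z_t .
\]
Only block row $i$ of each $f^{(t)}$ is needed, and it uses only the signals of controller $i$. By (\ref{eval}), these rows are analytic on the same disc. Each step multiplies their bound by at most $2^{\poly(L')}$, where $L'$ is $L$ plus the length of the signals. The same interpolation scheme and error estimate therefore apply. \epf

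\subsection*{Proof of Lemma \ref{lem-token}.}

The idea is to store the index $j$ of $\Psi_j$ as a number of tokens, which are passed between the sites one at a time.

Let $\cX_k'=\cX_k\otimes\R^{D+1}$. An unknown of the new problem is a family $\psi_c(h)\in\cX$, with $c\in\{1,2\}$ and $h\in\{0,\dots,D\}^q$. Let $|h|=\sum_kh_k$, let $\nu(h)$ be the number of nonzero entries of $h$, and let $\mathbf 1_k$ be the unit vector of site $k$. Choose integers $1/\gamma$ and $\theta$ of polynomial magnitude with
\[
2q^2D\Lambda^2\gamma^2\le\epsilon,\qquad \theta\ge4\Lambda Dq/(\gamma\epsilon).
\]
Write $\psi_c(h)=\gamma^{\nu(h)-1}\phi_c(h)$. Site $k$ has two kinds of rows. For each $h$ with $h_k<D$ it has the \emph{transfer row}
\[
\theta\big(\gamma^{[h_k=0]}\psi_2(h)-\psi_1(h+\mathbf 1_k)\big)=\theta\gamma^{\nu(h+\mathbf 1_k)-1}\big(\phi_2(h)-\phi_1(h+\mathbf 1_k)\big),
\]
where $[h_k=0]$ is an indicator. For each $h$ with $h_k=0$ it has the \emph{instruction row}
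\[
\sum_{j=1}^DC_{k,j}\psi_1(h+j\mathbf 1_k)=\gamma^{\nu(h)}\sum_{j=1}^DC_{k,j}\phi_1(h+j\mathbf 1_k).
\]
The target is $y$, placed in the instruction row of site $0$ with $h=0$. The left sides act only on the factor $\cX_k'$. So this is a star problem of order $2$, with bound $\Lambda'=2\theta+\Lambda$.

(i) Given $\psi$, put $\Psi_j=\phi_1(j\mathbf 1_0)$. Moving $j$ tokens from site $0$ to another site $k$ uses $2j$ distinct transfer rows. Each has coefficient at least $\theta\gamma$, because at most two sites hold tokens. By the Cauchy--Schwarz inequality,
\[
\|\phi_1(j\mathbf 1_k)-\Psi_j\|^2\le2D\,\cE'(\psi)/(\theta\gamma)^2 .
\]
Comparing the rows of $\cE(\Psi)$ with the instruction rows at $h=0$, we get
\[
\sqrt{\cE(\Psi)}\le\Big(1+\frac{\Lambda D\sqrt{2q}}{\theta\gamma}\Big)\sqrt{\cE'(\psi)}\le(1+\epsilon/2)\sqrt{\cE'(\psi)} .
\]
Since $(1+\epsilon/2)^{-2}\ge1-\epsilon$, this proves (i).

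(ii) Put $\phi_1(h)=\Psi_{|h|}$ and $\phi_2(h)=\Psi_{|h|+1}$, with $\Psi_j=0$ for $j\notin\{1,\dots,D\}$. The transfer rows vanish, and the instruction rows at $h=0$ contribute $\cE(\Psi)$. We have
\[
\sum_{h\ne0}\gamma^{2\nu(h)}=(1+D\gamma^2)^q-1\le2qD\gamma^2\le1 .
\]
The other instruction rows therefore contribute at most $q\Lambda^2\cdot2qD\gamma^2\|\Psi\|^2\le\epsilon\|\Psi\|^2$. Finally, $\|\psi\|\le2\gamma^{-1}\|\Psi\|\le\Lambda'\|\Psi\|$. \epf

\subsection*{Proof of Theorem \ref{thm-pspace}.}

(i) The matrices $\mathcal A_k,\mathcal B_k,\mathcal Q_k,\mathcal R,\Pi$ have order $2^{\poly(L)}$, and each entry is computable in polynomial time. Iterated products and inverses of rational matrices are computable in logspace-uniform NC, hence in space polylogarithmic in their total size \cite{Cook}. Formula (\ref{big}) is a composition of a bounded number of such operations and of sums. It can therefore be evaluated in polynomial space, recomputing intermediate entries when they are needed.

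(ii) By (i), only hardness remains.

\emph{Step 1: the machine.} Fix a deterministic one-tape machine that decides a PSPACE-complete language on $q$ cells, where $q$ is polynomial in the input length. We may assume that its head moves at every step. We may also assume that, before accepting, it restores the initial tape and returns to cell $0$.

Write configurations as words of length $q$ over a fixed alphabet, recording the machine state in the scanned letter. The initial word $\sigma$ and the accepting word $\sigma^*$ differ only in cell $0$. A \emph{move} rewrites given letters $(a,b)$ in two given adjacent cells as $(a',b')$. Number the moves $e=1,\dots,\mathsf m$. Then $\mathsf m=O(q)$, and each cell is involved in a bounded number of moves.

Each configuration has at most one successor, and $\sigma^*$ has none. So the property of eventually reaching $\sigma^*$ is preserved by moves in both directions. The input is thus accepted if and only if $\sigma$ and $\sigma^*$ are joined by moves taken forwards or backwards.

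\emph{Step 2: a weighted graph.} The \emph{symbols} of site $k$ are the letters, together with a mark $[e]$ for each move $e$ involving cell $k$. Each symbol $s$ has a level $l_k(s)$. The letter $\sigma_k$ has level $0$, the other letters have level $1$, and $[e]$ has level $(q+1)(\mathsf m+e)$.

A \emph{door} at site $k$ joins two pairs $(c,s)$ and $(c',s')$, where $c,c'\in\{1,2\}$ and $s,s'$ are symbols. It has a threshold $\tau$. Each move $e:(a,b)\to(a',b')$ gives four doors:
\[
\begin{array}{l|c|c|c}
&\text{left cell}&\text{right cell}&\tau\\ \hline
\text{outer}&(1,a)\sim(2,[e])&(1,b')\sim(2,[e])&q\\
\text{inner}&(2,a')\sim(1,[e])&(2,b)\sim(1,[e])&(q+1)(\mathsf m+e)+q
\end{array}
\]
Site $0$ also has the \emph{test door} $(1,\sigma_0)\sim(1,\sigma_0^*)$, with $\tau=0$.

The vertices of the graph are the tuples $(c;s_0,\dots,s_{q-1})$. A door at site $k$ gives one edge for every choice of the symbols at the other sites. The \emph{exponent} of this edge is $\sum_{t\ne k}l_t(s_t)-\tau$. Call the edge \emph{strong} if its exponent is at most $-1$, and \emph{weak} if it is at least $1$.

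Letters at the other sites contribute between $0$ and $q-1$, while marks contribute multiples of $q+1$. This gives the following classification.
\begin{itemize}
\item An outer edge is strong if no other site is marked. Otherwise it is weak.
\item An inner edge of move $e$ is strong if the other sites carry no mark, or a single mark $[e']$ with $e'\le e$. Otherwise it is weak.
\item The test edge joining $(1;\sigma)$ and $(1;\sigma^*)$ has exponent $0$. All other test edges are weak.
\end{itemize}

\emph{Step 3: strong paths are computations.} Each move gives a strong path
\begin{equation}\label{path}
(1;a,b)\sim(2;[e],b)\sim(1;[e],[e])\sim(2;a',[e])\sim(1;a',b'),
\end{equation}
where the letters in the other cells are not shown.

Conversely, follow strong edges from an unmarked vertex with $c=1$. Such a vertex has only outer strong edges, and they lead to vertices with one mark and $c=2$. A vertex of the latter kind has exactly one outer edge, leading back to an unmarked vertex. Its other strong edges are inner edges, and they lead to vertices with two marks and $c=1$.

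At a vertex with two marks and $c=1$, the only possible strong edges are the inner edges removing one of the marks. A mark can be removed only if its number is at least that of the other. If the marks differ, the vertex has a single strong edge and is a dead end. If they are equal, they occupy the two cells of one move, and the vertex is the middle of a path (\ref{path}).

Hence $(1;\sigma)$ and $(1;\sigma^*)$ are joined by a strong path if and only if the input is accepted.

\emph{Step 4: the star problem.} Let $\mathsf n=2^{O(q)}$ bound the numbers of vertices and edges. Let $N=q+1$, and choose $\gamma=2^{-O(q)}$ with $\gamma^2\mathsf n\le2^{-N-1}$. Index the coordinates of $\cX_k$ by the symbols of site $k$, and those of $\cY_k$ by its doors. Both dimensions are bounded by a constant that depends only on the machine. The door $(c,s)\sim(c',s')$ at site $k$ gives the row
\[
\gamma^{-\tau}\big(\gamma^{-l_k(s)}\psi_c(\dots,s,\dots)-\gamma^{-l_k(s')}\psi_{c'}(\dots,s',\dots)\big).
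\]
The target is the indicator of the edge of exponent $0$, which is a product of basis vectors. All entries, and a bound $\Lambda$, have polynomial binary length.

Substitute $\psi_c(s_0,\dots,s_{q-1})=\gamma^{\sum_tl_t(s_t)}\phi(c;s_0,\dots,s_{q-1})$. The row of an edge with exponent $j$ becomes $\gamma^j$ times the difference of $\phi$ along that edge. Put $\Delta=\phi(1;\sigma)-\phi(1;\sigma^*)$.

If the input is accepted, there is a simple strong path between these two vertices. By the Cauchy--Schwarz inequality, every $\psi$ satisfies
\[
\cE(\psi)\ge(\Delta-1)^2+\frac{\Delta^2}{\gamma^2\mathsf n}\ge\frac1{1+\gamma^2\mathsf n}\ge1-2^{-N}.
\]
If the input is rejected, let $\phi$ be the indicator of the set of vertices joined to $(1;\sigma)$ by strong paths. Then $\Delta=1$ and only weak edges contribute. Hence $\cE(\psi)\le\gamma^2\mathsf n\le2^{-N-1}$ and $\|\psi\|^2\le\mathsf n$.

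Finally choose $\delta=2^{-\poly(q)}$ with $7q^2\Lambda^4\delta^2\mathsf n\le2^{-N-1}$. The instance (\ref{sig})--(\ref{hard}) is constructed in polynomial time. By Lemma \ref{lem-three}, it has $J^*\ge1-2^{-N}$ in the first case and $J^*\le2^{-N}$ in the second. \epf

\subsection*{Proof of Theorem \ref{thm-bqp}.}

(i) Call an operator $Y$ \emph{$a$-encoded} if, for each $p$, one can construct in time $\poly(L,\kappa,p)$ a quantum circuit whose upper left block is within $2^{-p}$ of $Y/a$. We use three standard facts \cite{GSLW}.
\begin{itemize}
\item An explicit matrix of polynomial order and norm at most $a$ is $a$-encoded.
\item Products, tensor products and sums of polynomially many encoded operators are encoded. The constants multiply in the first two cases and add in the third.
\item If $Y\ge\kappa^{-1}I$ is encoded with a polynomial constant, then $Y^{-1}$ is $O(\kappa)$-encoded.
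\end{itemize}

The operator $\mathcal A_k$ applies one of two explicit matrices, according to whether the first $k$ factors equal $e_0$. Both are contractions by regularity. So $\mathcal A_k$ and all products $\mathcal A_{k-1}\cdots\mathcal A_t$ are $1$-encoded. So are $\E$ and the blocks of $\Pi$, being tensor products of projections. Hence $\mathcal L_k$, $\mathcal Q_k$, $\mathcal H$ and $\Pi$ are encoded with polynomial constants.

Moreover $\Pi\mathcal H\Pi+I-\Pi\ge\kappa^{-1}I$. By (\ref{big}), $J^*$ is therefore the quadratic form, at $\zeta\otimes e_0^{\otimes N}$, of an operator encoded with a polynomial constant. The Hadamard test estimates it within $\epsilon$ using $\poly(L,\kappa,1/\epsilon)$ repetitions.

(ii) By (i), only hardness remains. The CNOT gate and the real rotation with cosine $3/5$ are universal for quantum computation \cite{Shi}. It is thus BQP-hard to decide whether a circuit of these gates, started in the basis state $|0\rangle=|0\cdots0\rangle$, has acceptance probability $p\le1/4$ or $p\ge3/4$.

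Add one hub qubit to the $q$ qubits of the circuit. After inserting swaps, each gate $V_1,\dots,V_g$ is a rational orthogonal matrix acting on the hub and one other qubit, and the output is read on the hub. Let $P$ project onto hub value $1$, and put $V=V_g\cdots V_1$. Then $p=\|PV|0\rangle\|^2$.

Put $\epsilon=1/36$, and let $\omega$ be the least positive integer with $\omega^2\ge(g+1)/\epsilon$. For vectors $\Phi_0,\dots,\Phi_g\in(\R^2)^{\otimes(q+1)}$, define
\[
\cE(\Phi)=\big\|\Phi_0-|0\rangle\big\|^2+\omega^2\sum_{s=1}^g\|\Phi_s-V_s\Phi_{s-1}\|^2+\omega^2\|P\Phi_g\|^2 .
\]
This is a star problem of order $D=2(g+1)$ with a polynomial bound. Its sites are the $q$ original qubits, and its index $j$ consists of $s$ and the hub value. The term of $V_s$ belongs to the site on which $V_s$ acts. The first and last terms belong to site $0$.

The triangle inequality gives
\[
\sqrt p\le\big\|\Phi_0-|0\rangle\big\|+\sum_s\|\Phi_s-V_s\Phi_{s-1}\|+\|P\Phi_g\|.
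\]
By the Cauchy--Schwarz inequality, $p\le(1+\epsilon)\cE(\Phi)$ for every $\Phi$. On the other hand, the choice $\Phi_0=V^T(I-P)V|0\rangle$ and $\Phi_s=V_s\Phi_{s-1}$ has $\cE(\Phi)=p$ and $\|\Phi\|^2\le g+1$.

Apply Lemma \ref{lem-token} with accuracy $\epsilon/(g+1)$. It gives a star problem $\cE'$ of order $2$, with a polynomial bound and $\inf\cE'\ge p-2\epsilon$. It also gives a vector $\psi$ of polynomially bounded norm with $\cE'(\psi)\le p+\epsilon$. Now apply Lemma \ref{lem-three}, with an integer $1/\delta\ge2$ of polynomial magnitude that makes its error term at most $\epsilon$. We obtain $|J^*-p|\le2\epsilon<1/12$. The instance (\ref{sig})--(\ref{hard}) is $\kappa$-regular for the polynomial $\kappa=\delta^{-4}$. \epf

\end{document}
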